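# How Much Load Fluctuation Can Every Monotone Policy Withstand? A Square-Root Law for Distributed Averaging-Based Integral Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Jiang, Cui, Zhang, and Cortés extended distributed averaging-based integral (DAI) frequency control in two directions: the control policy may be any monotone function, and the costs may be nonquadratic. Under constant loads, both extensions preserve local stability and optimal dispatch. We show that the two interact when the load fluctuates. We study the largest fluctuation amplitude for which every monotone policy of slope at most $k\in[1,\infty]$ keeps frequencies and line angles within a small tolerance, given an averaging gain $\gamma\in(0,1]$. The network is lossless and has both generator and load buses. The costs satisfy the usual scaling property, are twice continuously differentiable with positive curvature at the operating point, and obey a mild growth condition. For quadratic costs, the amplitude is of order one, uniformly in $\gamma$ and $k$. For every other such cost, it is of order $\sqrt{\gamma+1/k}$. The loss occurs because a nonlinear marginal cost rectifies fast ripple into a steady drift of the angles. For polynomial costs of degree above two and small $\gamma+1/k$, ripple of this order at one bus destroys synchronism under an admissible policy.

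**Index Terms**—Frequency control, distributed averaging, monotone policies, robustness, time-varying loads.

## I. Introduction

Secondary frequency control must restore the nominal frequency of a power system and share the required power at least cost. Its analysis usually treats the load as an unknown constant. In operation, however, demand and renewable generation keep moving, and the controller has to hold the machines in synchronism while they do.

Distributed averaging-based integral (DAI) control [2] meets the steady-state objectives using local frequency measurements and an exchange of marginal costs between neighbors. Its classic form has linear policies and quadratic costs. Jiang, Cui, Zhang, and Cortés [1] allow any Lipschitz, strictly increasing policy, which they then select by reinforcement learning. They also allow any strictly convex costs whose gradients agree up to scaling, a class used earlier in [3]. For each such policy and each feasible constant load, they prove local asymptotic stability of the optimal dispatch. A learning algorithm may return any member of the policy class, so one would like a guarantee for the whole class. The Lyapunov function of [1] does not supply one. Even after a fixed small load step, its value is unbounded over the class.

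Quantitative robustness results for DAI mostly concern the classic controller. They include exponential convergence [4], $\mathcal H_2$ performance of the linearized system [5], and tolerance of delays [6]. General convex costs are treated at low gain in [7], and learned monotone policies are developed further in [8], [9]. To our knowledge, none of these works bounds the peak response to time-varying loads uniformly over policies. The closest result of that kind is due to Loud [10], who bounds the ultimate velocity of one forced, damped oscillator independently of its monotone restoring force. Ghisi et al. [11] study the linear vector case. Neither setting has an averaging term or angle differences to control.

We therefore ask how much load fluctuation all monotone policies can withstand, and how the answer depends on the costs. Let $k\ge1$ cap the slope of the policy, and let $\gamma\le1$ scale the communication weights. Under the assumptions of Section II, and for small tolerances, we determine this *safety margin* up to constant factors:

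- The margin is positive even when there is no cap on the slope.
- For quadratic costs, it is bounded below independently of both $\gamma$ and $k$.
- For every nonquadratic cost, it is of order $\sqrt{\gamma+1/k}$. The matching upper bound holds on every network in our class.

Each of the two extensions in [1] thus leaves a margin of order one when used alone. When they are combined, the margin vanishes as the averaging becomes weak and the policies become steep.

The proofs adapt several known ideas. We use convexity inequalities against exponentially weighted past states, as in multiplier theory [13], and a count of directions in the spirit of length bounds for descent curves [12]. We also use the Brøndsted–Rockafellar argument [14] and $\ell^1$ contraction [15]. That a fast oscillation changes the mean output of a nonlinearity is the principle of dither [16].

Section II defines the margin and states the main result. Section III proves the lower bound and Section IV the upper bound. Section V treats quartic costs, and Section VI concludes.

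## II. Model and Problem Statement

### A. Power System Model

We use the lossless model of [1], with frequencies in rad/s. The network is a connected graph with $n$ buses and line set $\mathcal E$. The buses are divided into generators $\mathcal G$ and loads $\mathcal L$, and we assume that both sets are nonempty. The angles $\theta$ and frequency deviations $\omega$ satisfy

$$
\dot\theta=\omega,\qquad M\dot\omega=-A\omega-\nabla U(\theta)+p+d(t)+u, \tag{1}
$$

where $U(\theta)=-\sum_{\{i,j\}\in\mathcal E}b_{ij}\cos(\theta_i-\theta_j)$ with $b_{ij}>0$. Here $A=\operatorname{diag}(\alpha_i)\succ0$, and $M=\operatorname{diag}(m_i)$ has $m_i>0$ on $\mathcal G$ and $m_i=0$ on $\mathcal L$. The vector $p$ is the nominal injection, $d$ is a bounded measurable fluctuation, and $u$ is the control.

### B. Generalized DAI Control

**Assumption 1 (Scaled costs).** *There are a strictly convex, twice continuously differentiable function $C_{\rm o}$ and numbers $\zeta_i>0$ such that the cost of bus $i$ satisfies $C_i'(u_i)=C_{\rm o}'(\zeta_iu_i)$.*

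Let $Z=\operatorname{diag}(\zeta_i)$ and $C(u)=\sum_iC_i(u_i)$. Let $L_Q$ be the Laplacian of a connected undirected communication graph with weights $Q_{ij}$. The controller is

$$
u_i=u_i(s_i),\qquad \dot s=-\omega-\gamma ZL_Q\nabla C(u),\qquad 0<\gamma\le1 . \tag{2}
$$

For $k\in[1,\infty]$, the class $\mathcal U_k$ consists of the policies for which each $u_i$ is an increasing Lipschitz bijection of $\mathbb R$ with $u_i(0)=0$ and Lipschitz constant at most $k$. The policy is fixed along each trajectory.

The system starts at rest at an optimal operating point $(\theta^0,u^0)$. That is, $\zeta_iu_i^0=y^0$ for all $i$, $\nabla U(\theta^0)=p+u^0$, and $|\theta_i^0-\theta_j^0|<\pi/2$ on every line. From now on we measure $s$ and $u$ from their initial values, which maps $\mathcal U_k$ onto itself. Set

$$
x=\theta-\theta^0,\qquad y=Zu,\qquad z=s+x,
$$

$$
c(v)=C_{\rm o}'(y^0+v)-C_{\rm o}'(y^0),\qquad \Phi(x)=U(\theta^0+x)-U(\theta^0)-\nabla U(\theta^0)^Tx .
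$$

With $c$ applied entrywise, the closed loop becomes

$$
\dot x=\omega,\qquad M\dot\omega+A\omega+\nabla\Phi(x)=d+u(z-x),\qquad \dot z=-\gamma ZL_Q\,c(y), \tag{3}
$$

with zero initial state. The cost $C_{\rm o}$ is quadratic exactly when $c$ is linear.

**Assumption 2 (Curvature and growth).** *We have $c'(0)>0$, and there is $K_0$ such that $|v|\le K_0|c(v)|$ and $c'(v)\le K_0(1+|c(v)|)$ for all $v\in\mathbb R$.*

**Remark 1 (Scope).** Assumption 2 holds if $C_{\rm o}''$ lies between two positive constants. It also holds for every strictly convex polynomial with $C_{\rm o}''(y^0)>0$. For the even powers of degree at least four in [1], it excludes only the operating point $u^0=0$.

### C. Safety Margin

A trajectory is *$\varepsilon$-safe* if, for all $t\ge0$, $|\omega_i|\le\varepsilon$ at every bus and $|x_i-x_j|\le\varepsilon$ on every line. The *safety margin* $\eta_\varepsilon(\gamma,k)$ is the supremum of the numbers $\eta$ such that the trajectory is $\varepsilon$-safe for every policy in $\mathcal U_k$ and every $d$ with $\sup_t|d(t)|\le\eta$. Here $|\cdot|$ is the Euclidean norm.

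**Theorem 1 (Square-root law).** *Let Assumptions 1 and 2 hold. For every sufficiently small $\varepsilon>0$, uniformly in $\gamma\in(0,1]$ and $k\in[1,\infty]$,*

$$
\eta_\varepsilon(\gamma,k)\asymp
\begin{cases}
1&\text{if }C_{\rm o}\text{ is quadratic},\\[2pt]
\sqrt{\gamma+1/k}&\text{otherwise.}
\end{cases}
$$

*If $C_{\rm o}$ is a polynomial, this holds for every $\varepsilon>0$.*

The symbol $\asymp$ means that the ratio of the two sides lies between positive constants. These depend only on $\varepsilon$ and the *data*, by which we mean the network, the weights $Q_{ij}$, the costs, and the operating point.

Below, the constants in $\lesssim$, $\gtrsim$, and $O(\cdot)$ depend only on the data. We write $\mathbf 1$ for the vector of ones and $\operatorname{osc}v=\max_iv_i-\min_iv_i$.

## III. Transient Bounds for All Monotone Policies

This section proves the following result through a sequence of lemmas.

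**Theorem 2 (Policy-independent bounds).** *Let Assumptions 1 and 2 hold. Put $\beta=1$ if $C_{\rm o}$ is quadratic, and $\beta=\min\{\gamma^{-1/2},k^{1/2}\}$ otherwise. There is $\eta_0>0$, depending only on the data, with the following property. If the policy is in $\mathcal U_k$ and $\sup_t|d(t)|\le\eta\le\eta_0/\beta$, then for all $t\ge0$,*

$$
|\omega_{\mathcal G}|\lesssim\eta,\qquad |\omega_{\mathcal L}|+\operatorname{osc}x\lesssim\beta\eta .
$$

### A. Energy and Dissipation

We may assume $\eta>0$. The potential $\Phi$ is a sum over lines of functions of $x_i-x_j$. Their second derivatives are positive on a common interval $[-\varepsilon_0,\varepsilon_0]$. In this section we continue these second derivatives as constants outside that interval. Then $\Phi$ is convex and nonnegative, and

$$
\nabla\Phi(x)-\nabla\Phi(x')=\Lambda(x-x') \tag{4}
$$

for a Laplacian $\Lambda=\Lambda(x,x')$ of the network whose weights lie between two fixed positive constants. In particular, $\mathbf 1^T\nabla\Phi=0$ and $\operatorname{osc}x\lesssim|\nabla\Phi(x)|$.

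It suffices to prove Theorem 2 for this modified potential. Indeed, for small $\eta_0$ the conclusion gives $\operatorname{osc}x<\varepsilon_0$, so the trajectory also solves the original system.

Following [1], let $L(s)=\sum_i\int_0^{s_i}u_i(r)\,dr$, which is strictly convex and coercive. Define

$$
\begin{aligned}
E&=\tfrac12\omega^TM\omega+\Phi(x)+L(s),\\
P&=\sum_{i<j}Q_{ij}(y_i-y_j)\big(c(y_i)-c(y_j)\big),\\
R&=\omega^TA\omega+\gamma P .
\end{aligned}
$$

Differentiating along (3) gives

$$
\dot E=d^T\omega-R\le-\tfrac12R+O(\eta^2), \tag{5}
$$

so solutions exist for all time.

Extend all signals by zero to $t<0$, and define

$$
\bar v(t)=\int_{-\infty}^te^{-(t-r)}v(r)\,dr,\qquad \rho(t)^2=\int_0^te^{-(t-r)/2}R(r)\,dr .
$$

If $v$ is locally Lipschitz, then $\overline{\dot v}=\dot{\bar v}=v-\bar v$. The definitions and Jensen's inequality also give

$$
\tfrac{d}{dt}\rho^2=R-\tfrac12\rho^2,\qquad \bar R\le\rho^2,\qquad \overline{\sqrt R}\le\rho . \tag{6}
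$$

We do not try to bound $E$, since a nearly flat policy can store a large energy at a small output. We bound the dissipation rate instead, using the following geometric fact.

**Lemma 1 (Bounded escalation).** *Let $K\ge1$ and $\nu>0$. Consider functions $\xi,q:[0,T]\to\mathbb R^N$ and $E:[0,T]\to\mathbb R$, and a continuous $\rho:[0,T]\to[0,\infty)$ with $\rho(0)=0$. Suppose that the following hold for every $t$ with $\rho(t)\ge\nu$.*

*(a) We have $|q(t)|\le K\rho(t)$, and for all $t'\in[0,T]$,*

$$
E(t')\ge E(t)+q(t)^T\big(\xi(t')-\xi(t)\big)-K\rho(t)^2 .
$$

*(b) If $t'>t$, $\rho\ge\rho(t)$ on $[t,t']$, and $\rho(t')\ge2\rho(t)$, then*

$$
K\big(E(t)-E(t')\big)\ge\rho(t')^2+\rho(t)\,|\xi(t)-\xi(t')| .
$$

*Then $\rho\le\Gamma\nu$ on $[0,T]$, where $\Gamma$ depends only on $K$ and $N$.*

*Proof.* See Appendix A. ∎

### B. Fast Dynamics

A steep policy can produce large short pulses of injection. The next two lemmas limit their effect. Fix $y_*>0$ such that $c'\ge c'(0)/2$ on $[-y_*,y_*]$.

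**Lemma 2 (Bounds at load buses).** *If $|\omega_{\mathcal G}|$, $|\nabla\Phi(x)|$, and $|d|$ are at most $\nu$ on $[0,T]$, where $\nu>0$, then $|y_{\mathcal L}|+|\omega_{\mathcal L}|\lesssim\nu$ on $[0,T]$.*

*Proof.* See Appendix B. ∎

**Lemma 3 (Dissipation controls disagreement).** *If $c$ is linear, or if $\max_i|y_i|\le y_*$, then $\operatorname{osc}y+\operatorname{osc}c(y)\lesssim\sqrt P$. If $|y_j|\le y_*/2$ for at least one bus $j$, then $\operatorname{osc}y+\operatorname{osc}c(y)\lesssim\sqrt P+P$.*

*Proof.* See Appendix C. ∎

These estimates allow a first application of Lemma 1.

**Lemma 4 (Bounds on the fast variables).** *Suppose that one of the following holds throughout $[0,T]$:*

*(i) $c$ is linear;*

*(ii) $\max_i|y_i|\le y_*$;*

*(iii) $|y_{\mathcal L}|\le y_*/2$ and $\rho^2\le\gamma$.*

*Then, on $[0,T]$,*

$$
\rho+|\omega_{\mathcal G}|+|\nabla\Phi(x)-\bar u|+\sqrt\gamma\,\operatorname{osc}\bar y\lesssim\eta, \tag{7}
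$$

$$
L(s')\ge L(s)+\bar u^T(s'-s)-O(\eta^2)\qquad\text{for all }s'\in\mathbb R^n. \tag{8}
$$

*Proof.* See Appendix D. ∎

### C. Slow Dynamics

Estimate (7) controls the angles only up to a factor $\gamma^{-1/2}$. To improve on this, we study the slow variable $z$ through the reduced potential

$$
F(z)=\min_x\ \{\Phi(x)+L(z-x)\}.
$$

**Lemma 5 (Reduced potential).** *The function $F$ is convex and continuously differentiable, with $\nabla F(0)=0$ and $\mathbf 1^T\nabla F=0$. Its gradient has Lipschitz constant $O(1)$. For all $x,s,z\in\mathbb R^n$,*

$$
|u(s)-\nabla F(z)|\lesssim|x+s-z|+|u(s)-\nabla\Phi(x)| . \tag{9}
$$

*Proof.* See Appendix E. ∎

**Lemma 6 (Perturbed slow flow).** *Let $w$ be Lipschitz on $[0,T]$, with $w(0)=0$ and*

$$
\dot w=-\gamma Z\Lambda(t)Z\big(\nabla F(w)+e(t)\big),\qquad |e(t)|\le\nu,
$$

*where $\nu>0$. Suppose that $\Lambda(t)$ is a Laplacian of the communication graph whose weights lie between two positive constants determined by the data. Then $|\nabla F(w)|\lesssim\nu$ on $[0,T]$.*

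*Proof.* See Appendix F. ∎

### D. Proof of Theorem 2

We first show that (7) and (8) imply

$$
|\bar u-\nabla F(z)|\lesssim\eta . \tag{10}
$$

Let $\hat s$ solve $\hat s+u(\hat s)=s+\bar u$. By convexity and (8),

$$
|s-\hat s|^2=\big(u(\hat s)-\bar u\big)^T(s-\hat s)\le L(s)-L(\hat s)+\bar u^T(\hat s-s)\lesssim\eta^2 .
$$

Thus $|u(\hat s)-\bar u|=|s-\hat s|\lesssim\eta$. Applying (9) to $(x,\hat s,z)$ and using (7) gives (10).

We now treat three cases.

*Quadratic costs, $\beta=1$.* Lemma 4(i) applies on every interval. Since $c$ is linear, it commutes with the filter, and

$$
\dot{\bar z}=-\gamma c'(0)ZL_QZ\,\bar u .
$$

Lemma 3 gives $|\dot z|\lesssim\sqrt R$, so $|z-\bar z|=|\overline{\dot z}|\lesssim\rho\lesssim\eta$. By (10) and Lemma 5, $\bar u=\nabla F(\bar z)+O(\eta)$. Lemma 6 with $w=\bar z$ now yields $|\bar u|\lesssim\eta$.

*General costs, $\beta=k^{1/2}$.* Consider an interval $[0,T]$ on which Lemma 4(ii) applies. Take $s'=s-(u-\bar u)/k$ in (8), and compare with

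$$
L(s')\le L(s)+u^T(s'-s)+\tfrac k2|s'-s|^2 .
$$

This gives $|u-\bar u|^2\lesssim k\eta^2$. Hence $u=\nabla F(z)+O(\beta\eta)$ by (10).

On $[-y_*,y_*]$, the difference quotients of $c$ lie between positive constants. Therefore $L_Qc(y)=\Lambda(t)Zu$ with $\Lambda(t)$ as in Lemma 6. That lemma, with $w=z$, gives $|u|+|\bar u|\lesssim\beta\eta$. For small $\eta_0$ this implies $\max_i|y_i|\le y_*/2$. By continuity, condition (ii) holds for all time.

*General costs, $\beta=\gamma^{-1/2}$.* Consider an interval on which Lemma 4(iii) applies. By (7), $\operatorname{osc}\bar y\lesssim\beta\eta$. Since $\mathbf 1^T\nabla\Phi=0$, we also have $|\mathbf 1^T\bar u|\lesssim\eta$. Hence $|\bar u|\lesssim\beta\eta$ and $|\nabla\Phi(x)|\lesssim\beta\eta$.

Lemma 2 then gives $|y_{\mathcal L}|\lesssim\beta\eta$, and (7) gives $\rho\lesssim\beta\eta\sqrt\gamma$. For small $\eta_0$, both inequalities in (iii) are strict. By continuity, (iii) holds for all time.

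In every case, (7) and $|\bar u|\lesssim\beta\eta$ hold for all $t\geq0$. It follows that $|\omega_{\mathcal G}|\lesssim\eta$ and $\operatorname{osc}x\lesssim|\nabla\Phi(x)|\lesssim\beta\eta$. Lemma 2 bounds $\omega_{\mathcal L}$. ∎

## IV. Rectification of Load Ripple

The proof for quadratic costs used the fact that $c$ commutes with time averaging. We now show that every failure of this property can be exploited. In this section $\Phi$ is the original trigonometric potential, so $\phi:=\sup_x|\nabla\Phi(x)|$ is finite. Assumption 2 is not needed for the next result.

**Theorem 3 (Ripple-induced drift).** *Let Assumption 1 hold, with $C_{\rm o}$ not quadratic. There are $\varepsilon_1,\sigma_0>0$, depending only on the data, with the following property. Whenever $\gamma+1/k\le\sigma_0$, there exist a policy in $\mathcal U_k$ and a fluctuation $d$ at a single generator bus, with*

$$
\sup_t|d(t)|\lesssim\sqrt{\gamma+1/k},
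$$

*such that $|x_i-x_j|$ exceeds $\varepsilon_1$ on some line at some time. If $c(v)/v\to\infty$ as $v\to+\infty$, the policy and fluctuation can be chosen so that $\operatorname{osc}x(t)\to\infty$.*

A policy with slope of order $1/\sigma$ makes a generator resonate at a frequency of order $\sigma^{-1/2}$. Load ripple of order $\sqrt\sigma$ can then sustain an oscillation of order one in its injection. The neighbors see the time average of its marginal cost, and this average is biased.

### A. Mean Marginal Cost over a Cycle

For $a_+,a_->0$, let $h(S)=a_+^2S$ for $S\ge0$ and $h(S)=a_-^2S$ for $S<0$. For $f\in\mathbb R$, let $\Sigma_f$ solve

$$
\Sigma''=f-h(\Sigma),\qquad \Sigma(0)=0,\quad \Sigma'(0)=1 .
$$

By conservation of energy, $\Sigma_f$ is periodic. Let $T_f$ be its least period, and put

$$
\mu(f)=\frac1{T_f}\int_0^{T_f}c\big(h(\Sigma_f(r))\big)\,dr .
$$

**Lemma 7 (Bias of the cycle mean).** *The functions $T_f$ and $\mu(f)$ are continuous in $f$.*

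*(a) If $c$ is not linear, then $\mu(0)\ne0$ for some choice of $a_\pm$.*

*(b) If $c(v)/v\to\infty$ as $v\to+\infty$ and $a_-=1$, then $\mu(f)\to\infty$ as $a_+\to\infty$, uniformly for $f$ in bounded sets.*

*Proof.* See Appendix G. ∎

### B. Proof of Theorem 3

Let bus 1 be a generator. The numbers $a_\pm$ will be fixed at the end in terms of the data, and constants may depend on them unless we say otherwise. Put

$$
\sigma=\max\{1,m_1a_+^2,m_1a_-^2\}\,(\gamma+1/k),
$$

and choose

$$
u_1(s_1)=\frac{m_1}{\sigma}h(s_1),\qquad u_i(s_i)=s_i\quad(i\ne1).
$$

This policy belongs to $\mathcal U_k$, and $\gamma\le\sigma$. In the variable $S=\zeta_1m_1s_1/\sigma$, we have $y_1=h(S)$.

*Construction of the trajectory.* We prescribe $S(t)$ and set $x_1=z_1-s_1$. The vector $z$ and the buses $i\ne1$ evolve according to (3) with $d_i=0$. The remaining equation, at bus 1, will define $d_1$.

Fix a smooth function $\kappa:[0,\infty)\to[0,1]$ with $\kappa(0)=0$ and $\kappa=1$ on $[1,\infty)$. Let $t_0$ be the first multiple of $\sqrt\sigma\,T_0$ that is at least 1. For small $\sigma$, we have $t_0\le2$. Set

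$$
S(t)=\kappa(t)\,\Sigma_0(t/\sqrt\sigma),\qquad 0\le t\le t_0 .
$$

For $l=0,1,\dots$, define recursively

$$
f_l=\zeta_1\nabla_1\Phi(x(t_l)),\qquad t_{l+1}=t_l+\sqrt\sigma\,T_{f_l},
$$

$$
S(t)=\Sigma_{f_l}\big((t-t_l)/\sqrt\sigma\big),\qquad t_l\le t\le t_{l+1}.
$$

At every $t_l$, we have $S=0$ and $\dot S=\sigma^{-1/2}$ from both sides. Thus $\dot S$ is locally Lipschitz, and $S(0)=\dot S(0)=0$. Since $|f_l|\le\zeta_1\phi$, we have $S=O(1)$ and $\dot S=O(\sigma^{-1/2})$. The cycle lengths are comparable to $\sqrt\sigma$, so $t_l\to\infty$.

Each bus $i\ne1$ satisfies

$$
m_i\dot\omega_i=-\alpha_i\omega_i+s_i-\nabla_i\Phi,\qquad \dot s_i=-\omega_i+\dot z_i .
$$

This is an exponentially stable linear system with inputs $\nabla_i\Phi$ and $\dot z_i$, also when $m_i=0$. Hence

$$
|y_i(t)|+|\omega_i(t)|\le K_1\sup_{[0,t]}\big(|\nabla\Phi|+|\dot z|\big),\qquad i\ne1, \tag{11}
$$

where $K_1$ does not depend on $a_\pm$.

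As long as $|\dot z|\le1$, all entries of $y$ are $O(1)$, and so $|\dot z|\lesssim\gamma$. For small $\sigma_0$, continuity extends these bounds to all time. Consequently,

$$
\omega=O(1),\qquad \omega_1=\dot z_1-\dot s_1=O(\sqrt\sigma),\qquad |\ddot z_1|\lesssim\gamma|\dot y|\lesssim\gamma/\sqrt\sigma\le\sqrt\sigma .
$$

*Size of the fluctuation.* The constructed trajectory is the solution of (3) for the input

$$
d_1=m_1\ddot z_1+\alpha_1\omega_1+\zeta_1^{-1}\big[\zeta_1\nabla_1\Phi(x)-h(S)-\sigma\ddot S\big]. \tag{12}
$$

The first two terms are $O(\sqrt\sigma)$. On $[t_l,t_{l+1}]$, the bracket equals $\zeta_1\nabla_1\Phi(x(t))-f_l$. This is $O(\sqrt\sigma)$ because $\omega$ is bounded.

On $[0,t_0]$, positive homogeneity of $h$ gives $\sigma\ddot S+h(S)=O(\sqrt\sigma)$. On the same interval $x_1=z_1-s_1=O(\sigma)$, so (11) and Gronwall's inequality give $x=O(\sigma)$. The bracket is again $O(\sqrt\sigma)$. Thus $d_1=O(\sqrt\sigma)$ throughout.

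*Drift.* Over one cycle,

$$
z_1(t_{l+1})-z_1(t_l)=-\gamma\zeta_1\sum_{j\ne1}Q_{1j}\int_{t_l}^{t_{l+1}}\big(\mu(f_l)-c(y_j(t))\big)\,dt . \tag{13}
$$

Suppose that all the integrands, over all cycles, have one sign and are bounded away from zero. Then $|z_1(t)|\to\infty$. Equation (3) preserves $\mathbf 1^TZ^{-1}z=0$, so $\operatorname{osc}z\ge|z_1|$. Since $s$ is bounded and $x=z-s$, we obtain $\operatorname{osc}x\to\infty$.

If $c(v)/v\to\infty$, use Lemma 7(b) to choose $a_\pm$ such that

$$
\mu(f)\ge1+c\big(K_1(\phi+1)\big)\qquad\text{for }|f|\le\zeta_1\phi .
$$

By (11), every integrand in (13) is at least 1. This proves the last claim of the theorem.

For a general nonlinear $c$, use Lemma 7(a) to choose $a_\pm$ with $\mu(0)\ne0$. Suppose that $|x_i-x_j|\le\varepsilon_1$ on all lines for all time. Then $|f_l|\lesssim\varepsilon_1$, and (11) gives $|y_j|\lesssim\varepsilon_1+\gamma$ for $j\ne1$. If $\varepsilon_1$ and $\sigma_0$ are small, every integrand in (13) is within $|\mu(0)|/2$ of $\mu(0)$. Hence $\operatorname{osc}x\to\infty$, which is a contradiction because the network is connected. ∎

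### C. Proof of Theorem 1

The lower bounds follow from Theorem 2, since

$$
\max\{\sqrt\gamma,k^{-1/2}\}\ge\sqrt{(\gamma+1/k)/2}.
$$

For any cost, the margin is at most a constant depending on $\varepsilon$ and the data. To see this, take $d_1\equiv\eta$ and linear policies whose slopes tend to zero. On $[0,1]$, the trajectories converge to the one with $u\equiv0$, which satisfies $m_1\dot\omega_1\ge-\alpha_1\omega_1+\eta-\phi$. Thus $\omega_1(1)>\varepsilon$ once $\eta$ is large enough.

This proves the upper bound for quadratic costs, and for other costs when $\gamma+1/k>\sigma_0$. Theorem 3 covers the remaining case for $\varepsilon\le\varepsilon_1$. A strictly convex polynomial of degree above two has $c(v)/v\to\infty$, so for such costs Theorem 3 covers every $\varepsilon$. ∎

## V. Illustration with Quartic Costs

The simulations in [1] use $C_{\rm o}(v)=v^4/4$. At an operating point with $y^0\ne0$,

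$$
c(v)=3(y^0)^2v+3y^0v^2+v^3 .
$$

The choice $a_+=a_-=a$ gives a linear policy and the sinusoid $h(\Sigma_0(r))=a\sin(ar)$. Its mean is zero, but the mean marginal cost is shifted by

$$
\mu(0)=\tfrac32\,y^0a^2 .
$$

The neighbors respond to this shift as they would to a real price difference, and they move power across the network. The proof of Theorem 3 applies with this choice. For quartic costs and small $\varepsilon$, the square-root law therefore holds even if only linear policies are allowed.

The law also gives a rule for training. In the stacked ReLU networks of [1], the slope of each linear piece is the square of a trainable parameter. Suppose that these parameters are nonzero and at most $W\ge1$ in absolute value. The policy then lies in $\mathcal U_{W^2}$, and Theorem 2 guarantees a margin of order $\sqrt\gamma+1/W$ whatever the outcome of training.

## VI. Conclusions

We have determined, up to constant factors, the load fluctuation that generalized DAI control withstands under all monotone policies. Under Assumptions 1 and 2, quadratic costs are the only ones whose margin at small tolerances stays bounded away from zero for all policy slopes and all averaging gains $\gamma\le1$. Every other cost has a margin of order $\sqrt{\gamma+1/k}$.

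Some questions remain. The constant in Lemma 1 grows very quickly with the number of buses, so our results give scaling laws and no usable numerical limits. The lower bound does not cover operating points where the cost has zero curvature, although Theorem 3 does. Lossy lines, measurement noise, and policies that change during operation are also outside the analysis.

## Appendix

### A. Proof of Lemma 1

The hypotheses persist when $T$ is decreased, so it suffices to bound $\rho(T)$. Put $\lambda=8K^2$, and suppose that $\rho(T)\ge\lambda^{J+1}\nu$ for an integer $J\ge1$.

For $l=1,\dots,J$, let $r_l=\lambda^l\nu$, and let $t_l$ be the last time at which $\rho=r_l$. Then $t_1<\dots<t_J<T$, and $\rho\ge r_l$ on $[t_l,T]$. Write

$$
D_l=E(t_l)-E(T),\qquad \Delta_l=\xi(t_l)-\xi(T),\qquad q_l=q(t_l).
$$

Hypothesis (b) gives $D_1\ge\dots\ge D_J>0$ and $KD_l\ge\rho(T)^2+r_l|\Delta_l|$. In particular, for all $j$ and $l$,

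$$
Kr_j^2\le K\rho(T)^2/\lambda^2\le D_l/2 .
$$

Hypothesis (a) with $(t,t')=(t_l,T)$ yields $q_l^T\Delta_l\ge D_l/2$. For $j>l$, the choice $(t,t')=(t_j,t_l)$ yields

$$
q_j^T\Delta_l\le D_l-D_j+q_j^T\Delta_j+D_l/2\le2K^2D_l,
$$

where we used $q_j^T\Delta_j\le Kr_j|\Delta_j|\le K^2D_j$.

The vectors $v_l=q_l/r_l$ and $w_l=r_l\Delta_l/D_l$ have norm at most $K$. We have shown that

$$
v_l^Tw_l\ge\tfrac12,\qquad v_j^Tw_l\le2K^2/\lambda=\tfrac14\quad(j>l).
$$

Hence $|v_j-v_l|\ge1/(4K)$ for $j\ne l$. Comparing volumes of balls gives $J\le(1+8K^2)^N$, which bounds $\rho(T)/\nu$. ∎

### B. Proof of Lemma 2

Define $\psi\in\mathbb R^n$ by $\psi_i=0$ on $\mathcal L$ and $\zeta_i(L_Q\psi)_i=1$ on $\mathcal G$. The communication graph is connected and $\mathcal L\ne\emptyset$, so $\psi$ exists, and the discrete maximum principle gives $\psi\ge0$. We claim that, for a large constant $\ell$, entrywise,

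$$
c(y)<c(\ell\nu)\mathbf 1+(2\nu/\gamma)\psi .
$$

This holds at $t=0$. Suppose that equality is first reached at time $t$, in entry $i$. Then $(L_Qc(y))_i\ge(2\nu/\gamma)(L_Q\psi)_i$, and so

$$
\dot s_i\le-\omega_i-2\nu\zeta_i(L_Q\psi)_i .
$$

If $i\in\mathcal G$, the right side is at most $-\nu$. If $i\in\mathcal L$, then $y_i=\ell\nu$ and $\alpha_i\omega_i\ge\ell\nu/\zeta_i-2\nu$. The right side is again at most $-\nu$ when $\ell$ is large enough in terms of the data.

These estimates hold for every admissible value of $d$. By continuity of the state, $s_i$ is therefore strictly decreasing just before $t$. This contradicts the choice of $t$.

Thus $y_i<\ell\nu$ on $\mathcal L$, and the lower bound is symmetric. The load-bus equations in (3) then give $|\omega_{\mathcal L}|\lesssim\nu$. ∎

### C. Proof of Lemma 3

In the first claim, the relevant difference quotients of $c$ lie between positive constants. The claim follows from connectivity.

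For the second claim, suppose that $Y=\max_iy_i>y_*$, and let $I=[y_*/2,Y]$. There is a constant $\kappa_0>0$ such that

$$
\int_Ic'(v)\,dv=c(Y)-c(y_*/2)\ge\kappa_0(1+c(Y)).
$$

Put $\delta=\kappa_0/(4nK_0)$. By Assumption 2, the points of $I$ within distance $\delta$ of some $y_i$ contribute at most $\kappa_0(1+c(Y))/2$ to this integral.

Every other $v\in I$ satisfies $y_j<v<Y$. By connectivity, it lies between the endpoint values of some communication edge, and these values differ by at least $2\delta$. Write each difference of $c$ in $P$ as an integral of $c'$. With $Q_{\min}$ the smallest positive weight, we obtain

$$
P\ge\delta\kappa_0Q_{\min}(1+c(Y)).
$$

The same argument applies if $\min_iy_i<-y_*$. Hence $\max_i|y_i|>y_*$ implies $1+\max_i|c(y_i)|\lesssim P$. Since $|y_i|\le K_0|c(y_i)|$, both oscillations are then $O(P)$. If $\max_i|y_i|\le y_*$, the first claim applies. ∎

### D. Proof of Lemma 4

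*Coordinates.* Let $\Pi$ be the orthogonal projection onto $\operatorname{range}(ZL_Q)$, the subspace in which $z$ evolves. Its kernel is spanned by $Z^{-1}\mathbf 1$, so $|\Pi u|\lesssim\operatorname{osc}y$. Put

$$
\xi=(x,z/\sqrt\gamma),\qquad \Psi(\xi)=\Phi(x)+L(z-x),\qquad g=\nabla\Phi(x)-u .
$$

On $\mathbb R^n\times\operatorname{range}(ZL_Q)$, the function $\Psi$ is convex with gradient $(g,\sqrt\gamma\,\Pi u)$. Let $q=(\bar g,\sqrt\gamma\,\Pi\bar u)$ be the filtered gradient.

Set $\chi=0$ in cases (i) and (ii), and $\chi=1$ in case (iii). Then $\chi\rho^2\le\gamma$, and Lemma 3 gives

$$
\sqrt\gamma\,\operatorname{osc}y+|\dot\xi|\lesssim\sqrt R+\chi R/\sqrt\gamma .
$$

Together with (6), this implies

$$
\sqrt\gamma\,\operatorname{osc}\bar y\lesssim\rho,\qquad r|\dot\xi|\lesssim r^2+R\quad\text{whenever }r\ge0\text{ and }\chi r^2\le\gamma . \tag{14}
$$

Filtering the swing equation gives $\bar g=\bar d-M(\omega-\bar\omega)-A\bar\omega$, so

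$$
|\bar g|\lesssim\eta+|\omega_{\mathcal G}|+\rho . \tag{15}
$$

*Hypothesis (a).* Define

$$
B(t)=\int_{-\infty}^te^{-(t-r)}\Big[\Psi(\xi(t))-\Psi(\xi(r))-\nabla\Psi(\xi(r))^T\big(\xi(t)-\xi(r)\big)\Big]dr\ \ge0,
$$

and let $H=B+\frac12\omega^TM\omega$. Differentiation gives $\dot B=-B+(\nabla\Psi-q)^T\dot\xi$. By (5),

$$
\dot H+H=\tfrac12\omega^TM\omega+d^T\omega-R-q^T\dot\xi .
$$

We have $|q^T\dot\xi|\lesssim|\bar g||\omega|+\rho|\dot\xi|$. Using (14), (15), and (6),

$$
\dot H+H\lesssim\eta^2+\rho^2+R\lesssim\eta^2+\rho^2+\tfrac d{dt}\rho^2 .
$$

Multiplying by $e^t$ and integrating yields $H\lesssim\eta^2+\rho^2$. It follows that $|\omega_{\mathcal G}|+|q|\lesssim\eta+\rho$.

Every tangent plane of $\Psi$ lies below $\Psi$. Averaging the tangent planes at past states gives, for all $\xi'$,

$$
\Psi(\xi')\ge\Psi(\xi(t))+q(t)^T(\xi'-\xi(t))-B(t). \tag{16}
$$

Hence $E(t')\ge E(t)+q(t)^T(\xi(t')-\xi(t))-H(t)$. This proves hypothesis (a) of Lemma 1 whenever $\rho(t)\ge\eta$.

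*Hypothesis (b).* Let $t<t'$ be as in (b), and put $r=\rho(t)$. By (6),

$$
D:=\int_t^{t'}R=\rho(t')^2-r^2+\tfrac12\int_t^{t'}\rho^2\ \ge\ \tfrac34\rho(t')^2+\tfrac12r^2(t'-t).
$$

If $r\ge K_2\eta$ for a large constant $K_2\ge1$, then (5) gives $E(t)-E(t')\ge D/4$. Moreover, (14) gives

$$
r|\xi(t)-\xi(t')|\lesssim r^2(t'-t)+D\lesssim D .
$$

This proves (b).

*Conclusion.* Lemma 1 with $\nu=K_2\eta$ gives $\rho\lesssim\eta$. Therefore $H\lesssim\eta^2$ and $|\bar g|\lesssim\eta$. By (4) and (6),

$$
\big|\nabla\Phi-\overline{\nabla\Phi}\big|=\Big|\overline{\tfrac d{dt}\nabla\Phi}\Big|\lesssim\overline{|\omega|}\lesssim\eta .
$$

Since $\bar g=\overline{\nabla\Phi}-\bar u$, these estimates and (14) prove (7).

Finally, $B$ is the sum of two nonnegative terms, one from $\Phi$ and one from $L$. The argument for (16), applied to $L$ alone, gives (8). ∎

### E. Proof of Lemma 5

Since $L$ is strictly convex and coercive and $\Phi$ is convex and nonnegative, the minimum defining $F(z)$ is attained at a unique $x^*$. The function $F$ is convex as an infimal convolution of convex functions. With $s^*=z-x^*$, the vector $u(s^*)=\nabla\Phi(x^*)$ is a subgradient of $F$ at $z$. It is orthogonal to $\mathbf 1$ and vanishes for $z=0$.

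For arbitrary $x$ and $s$, equation (4) gives

$$
u(s)-u(s^*)+\Lambda(s-s^*)=u(s)-\nabla\Phi(x)+\Lambda(x+s-z).
$$

Take the inner product with $\operatorname{sign}(s-s^*)$. Every Laplacian satisfies $\operatorname{sign}(v)^T\Lambda v\ge0$, and each $u_i$ is increasing. Hence

$$
\|u(s)-u(s^*)\|_1\le\|u(s)-\nabla\Phi(x)\|_1+\|\Lambda(x+s-z)\|_1 .
$$

Applying this to the minimizing pair of another point $z'$ shows that $z\mapsto u(s^*)$ has Lipschitz constant $O(1)$. A convex function with a continuous selection of subgradients is continuously differentiable. Thus $\nabla F(z)=u(s^*)$, and (9) follows. ∎

### F. Proof of Lemma 6

Put $q=\nabla F(w)$. Since $\mathbf 1^Tq=0$, we have $\operatorname{osc}(Zq)\gtrsim|q|$, and so $q^TZ\Lambda Zq\gtrsim|q|^2$. Whenever $|q|\ge K_3\nu$ for a large constant $K_3$,

$$
-\tfrac d{dt}F(w)\gtrsim\gamma|q|^2\gtrsim|q|\,|\dot w| .
$$

Apply Lemma 1 with $\xi=w$, $E=F(w)$, $\rho=|q|$, and threshold $K_3\nu$. Hypothesis (a) is convexity of $F$.

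On an interval as in (b), $E(t)-E(t')\gtrsim\int_t^{t'}\rho|\dot w|$. This integral is at least $\rho(t)|w(t)-w(t')|$. Since $|\dot\rho|\lesssim|\dot w|$ by Lemma 5, it is also at least a constant multiple of $\rho(t')^2-\rho(t)^2\ge\frac34\rho(t')^2$. Thus (b) holds, and $|q|\lesssim\nu$. ∎

### G. Proof of Lemma 7

The solution $\Sigma_f$ crosses zero with velocity $\pm1$. The crossing times therefore depend continuously on $f$, and so do $T_f$ and $\mu(f)$.

(a) For $a\ne0$, let

$$
I(a)=\frac1a\int_0^\pi c(a\sin\varphi)\,d\varphi .
$$

The function $h(\Sigma_0)$ consists of two half sine waves, with amplitudes $a_\pm$ and durations $\pi/a_\pm$. Hence $T_0\mu(0)=I(a_+)-I(-a_-)$.

Suppose that this vanishes for all $a_\pm>0$. Then $I$ equals a constant $2\ell$. The continuous function $e(v)=c(v)-\ell v$ satisfies, for both signs and all $a>0$,

$$
\int_0^a\frac{e(\pm v)}{\sqrt{a^2-v^2}}\,dv=0 .
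$$

This is Abel's integral equation. Multiply by $a/\sqrt{b^2-a^2}$ and integrate over $0<a<b$. Exchanging the integrals gives $\frac\pi2\int_0^be(\pm v)\,dv=0$ for all $b>0$. Thus $e\equiv0$, and $c$ is linear.

(b) Let $|f|\le f_{\max}$ and write $a=a_+$. During the positive part of the cycle, which lasts at most $2\pi/a$,

$$
h(\Sigma_f(r))=f(1-\cos ar)+a\sin ar .
$$

For large $a$, this expression is positive for $0<ar\le5\pi/6$, and it is at least $a/4$ for $\pi/6\le ar\le5\pi/6$. The positive part therefore contributes at least $\frac{2\pi}{3a}c(a/4)$ to $T_f\mu(f)$. This tends to infinity with $a$.

The negative part starts from $(\Sigma,\Sigma')=(0,-1)$ and does not depend on $a$. It lasts at most $2\pi$ and satisfies $|h(\Sigma_f)|\le2f_{\max}+1$, so its contribution is bounded. Since $T_f\le2\pi+2\pi/a$, the claim follows. ∎

## References

[1] Y. Jiang, W. Cui, B. Zhang, and J. Cortés, "Stable reinforcement learning for optimal frequency control: A distributed averaging-based integral approach," *IEEE Open J. Control Syst.*, vol. 1, pp. 194–209, 2022. arXiv:2205.00411.

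[2] C. Zhao, E. Mallada, and F. Dörfler, "Distributed frequency control for stability and economic dispatch in power networks," in *Proc. American Control Conf.*, 2015, pp. 2359–2364.

[3] F. Dörfler and S. Grammatico, "Gather-and-broadcast frequency control in power systems," *Automatica*, vol. 79, 2017.

[4] E. Weitenberg, C. De Persis, and N. Monshizadeh, "Exponential convergence under distributed averaging integral frequency control," *Automatica*, vol. 98, 2018.

[5] B. K. Poolla, J. W. Simpson-Porco, N. Monshizadeh, and F. Dörfler, "Quadratic performance analysis of secondary frequency controllers," arXiv:1909.02792, 2019.

[6] J. Schiffer, F. Dörfler, and E. Fridman, "Robustness of distributed averaging control in power systems: Time delays & dynamic communication topology," *Automatica*, vol. 80, 2017.

[7] J. W. Simpson-Porco, "On stability of distributed-averaging proportional-integral frequency control in power systems," arXiv:2003.04461, 2020.

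[8] W. Cui, Y. Jiang, B. Zhang, and Y. Shi, "Structured neural-PI control for networked systems: Stability and steady-state optimality guarantees," arXiv:2206.00261, 2022.

[9] Y. Yu, R. K. Bansal, Y. Jiang, and P. You, "Learning-augmented primal-dual control design for secondary frequency regulation," arXiv:2603.09814, 2026.

[10] W. S. Loud, "Boundedness and convergence of solutions of $x''+cx'+g(x)=e(t)$," *Duke Math. J.*, vol. 24, 1957.

[11] M. Ghisi, C. Giraudo, M. Gobbino, and A. Haraux, "Sharp ultimate velocity bounds for the general solution of some linear second order evolution equation with damping and bounded forcing," *J. Differential Equations*, vol. 305, pp. 72–102, 2021.

[12] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geom. Dedicata*, vol. 38, 1991.

[13] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

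[14] A. Brøndsted and R. T. Rockafellar, "On the subdifferentiability of convex functions," *Proc. Amer. Math. Soc.*, vol. 16, 1965.

[15] H. Brezis and W. A. Strauss, "Semi-linear second-order elliptic equations in $L^1$," *J. Math. Soc. Japan*, vol. 25, 1973.

[16] G. Zames and N. A. Shneydor, "Dither in nonlinear systems," *IEEE Trans. Autom. Control*, vol. 21, 1976.
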